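# A Game Characterization of the Well-Founded Semantics of Higher-Order Logic Programs, and Its Exact Power without Predicate Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Rondogiannis and Symeonidou (2018) assigned to every higher-order logic program $\mathsf P$ with negation an extensional three-valued model $\mathcal M_{\mathsf P}$. They proved that it is minimal and that it is the classical well-founded model when $\mathsf P$ is propositional, and they asked for independent definitions of the same model. We show that two classical descriptions of the well-founded semantics extend to $\mathcal M_{\mathsf P}$, for all programs and at all types. One uses unfounded sets. The other is an infinite game whose plays are decided along a single branch of their tree of calls. We then determine the exact power of this semantics for programs that may use function symbols but have no existential quantifiers over predicates. For every $k\ge1$, such programs of order at most $k$ define precisely the sets in $\Game\Sigma^0_{k+1}$, the winning regions of games with $\Sigma^0_{k+1}$ payoff. Hence their power increases strictly with the order, and on these programs the complexity of our winning condition is optimal.

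## 1 Introduction

What should negation mean in a logic program whose predicates take other predicates as arguments? For programs without negation, Wadge (1991) and Bezem (1999) obtained extensional semantics, in which predicates denote relations. Negation was first accommodated by using infinitely many truth values (Charalambidis et al. 2014). Three values proved harder: applying the well-founded semantics of Van Gelder et al. (1991) to the ground instantiation of a program can destroy extensionality (Rondogiannis and Symeonidou 2017).

Charalambidis, Rondogiannis and Symeonidou (2018), henceforth CRS, overcame this obstacle with approximation fixpoint theory (Denecker et al. 2004). Their main result gives every program $\mathsf P$ of the language $\mathcal{HOL}$ a minimal extensional model $\mathcal M_{\mathsf P}$, which is the classical well-founded model if $\mathsf P$ is propositional. These properties do not single out $\mathcal M_{\mathsf P}$ at higher types, and CRS left open whether other definitions, for instance by unfounded sets, lead to the same model.

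Later work proposed variants of the construction (Bogaerts et al. 2024; Pollaci et al. 2024). For the first variant, the expressive power over finite databases is known: order $k+1$ captures $k$-EXPTIME for $k\geq 1$ (Charalambidis et al. 2025). Over infinite Herbrand universes, the benchmark is the theorem of Schlipf (1995) that normal first-order programs define the $\Pi^1_1$ sets. We know of no counterpart for higher orders.

In this paper we replace agreement with the classical semantics on propositional programs by characterizations that hold for every program. Our contributions are the following:

- We prove that $\mathcal M_{\mathsf P}$ is the value of an infinite two-player game, for every $\mathcal{HOL}$ program and all arguments of all types (Theorem 1). The game extends the negation game that Galanaki et al. (2008) gave for function-free first-order programs. Along the way we characterize $\mathcal M_{\mathsf P}$ by unfounded sets (Proposition 1).
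- We prove that programs of order at most $k$ without predicate quantifiers define exactly the $\Game\Sigma^0_{k+1}$ sets (Theorem 2). For these programs the game is played on finite expressions, so the uncountable function spaces in the construction of $\mathcal M_{\mathsf P}$ can be replaced by a computable arena.

Section 2 explains the ideas and Section 3 recalls the model. Sections 4 and 5 give the two characterizations, and Section 6 treats expressive power. Section 7 discusses earlier work, including the origins of our techniques. The proofs are in the appendices.

## 2 An Intuitive Overview of the Results

In the first-order game, Prover claims that an atom is true or that it is false, and Refuter challenges her. Atoms are replaced by their definitions, and each negation reverses the claim. Truth needs a well-founded justification, whereas falsity may rest on a loop. So Prover wins an infinite play exactly when only finitely many of its calls are claimed to be true.

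This rule is wrong for higher-order programs.

**Example 1** (Rondogiannis and Symeonidou 2017). Consider the program

$$\mathtt s\leftarrow\lambda \mathtt Q.\,\mathtt Q\,(\mathtt s\,\mathtt Q)\qquad \mathtt p\leftarrow\lambda \mathtt R.\,\mathtt R\qquad \mathtt q\leftarrow\lambda \mathtt R.\,{\sim}(\mathtt w\,\mathtt R)\qquad \mathtt w\leftarrow\lambda \mathtt R.\,{\sim}\mathtt R .$$

Both $\mathtt p$ and $\mathtt q$ denote the identity, and both $\mathtt s\,\mathtt p$ and $\mathtt s\,\mathtt q$ are false in $\mathcal M_{\mathsf P}$. If Prover claims that $\mathtt s\,\mathtt q$ is false, the play calls $\mathtt s,\mathtt q,\mathtt w,\mathtt s,\mathtt q,\mathtt w,\dots$, and every call of $\mathtt w$ is claimed to be true. Under the first-order rule she loses.

However, the calls of $\mathtt w$ are not responsible for the loop. Each one hands control back to an argument written in the body of $\mathtt s$. We therefore arrange the play as a tree, attaching the evaluation of an argument to the place where that argument was written. This tree always has exactly one infinite branch, the *spine*, and only calls on the spine count. In the example these are the calls of $\mathtt s$, so Prover wins.

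The spine cannot be recognized during play, because an apparent part of it may later be abandoned. Each order of arguments adds one level of such backtracking, and one Turing jump resolves one level. Conversely, partial applications can serve as checkpoints that implement each level. These two facts give the matching bounds of Theorem 2.

## 3 The Language $\mathcal{HOL}$ and Its Well-Founded Model

Predicate types and argument types are given by $\pi:=o\mid\rho\to\pi$ and $\rho:=\iota\mid\pi$. Terms have type $\iota$ and are built from individual variables, individual constants and function symbols. Expressions of predicate type are built from predicate variables, predicate constants, $\mathsf{true}$, $\mathsf{false}$ and equations $\mathsf E_1\approx\mathsf E_2$ between terms. The constructors are application, $\lambda$-abstraction, $\vee$ and $\wedge$ at every predicate type, and $\sim$ and $\exists_\rho$ at type $o$. A *predicate quantifier* is an $\exists_\rho$ with $\rho\ne\iota$.

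A program is a finite set of clauses $\mathsf p\leftarrow\mathsf E$, with $\mathsf E$ closed and of the same type as $\mathsf p$. Joining bodies by $\vee$, we assume that each $\mathsf p$ has exactly one body $\mathsf B_{\mathsf p}$. A predicate without clauses gets the constantly false body. This does not change the operator $\Psi$ below.

**Definition 1.** Let $\mathrm{ord}(\iota)=0$, $\mathrm{ord}(o)=1$ and $\mathrm{ord}(\rho\to\pi)=\max\{\mathrm{ord}(\rho)+1,\mathrm{ord}(\pi)\}$. A program has *order at most $k$* if its predicate constants have order at most $k$ and its variables have order at most $k-1$.

In such a program all subexpressions have order at most $k$, so the arguments of applications have order at most $k-1$.

We write truth values as sets of the *signs* $\mathbf t$ and $\mathbf f$: $\mathit{true}=\{\mathbf t\}$, $\mathit{false}=\{\mathbf f\}$ and $\mathit{undef}=\emptyset$. The sign opposite to $v$ is $-v$. The information ordering $\preceq$ on truth values is inclusion. Negation exchanges the signs. A disjunction contains $\mathbf t$ iff some disjunct does, and contains $\mathbf f$ iff all disjuncts do. Conjunction is dual.

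Fix a program $\mathsf P$. Let $D_\iota$ be its Herbrand universe, ordered by equality, and let $D_o$ consist of the three truth values. Let $D_{\rho\to\pi}$ be the set of $\preceq$-monotonic functions from $D_\rho$ to $D_\pi$, ordered pointwise. We often regard an element of $D_\pi$ as a function from tuples to truth values.

An *interpretation* $\mathcal I$ assigns an element of $D_\pi$ to each predicate constant of type $\pi$. The value $[\![\mathsf E]\!](\mathcal I)$ is defined compositionally. Equations are two-valued, abstraction ranges over $D_\rho$, and $\exists_\rho$ is disjunction over $D_\rho$. The operator $\Psi(\mathcal I)(\mathsf p)=[\![\mathsf B_{\mathsf p}]\!](\mathcal I)$ maps interpretations to interpretations and is $\preceq$-monotonic.

An *atom* is a pair $(\mathsf p,\vec d)$, where $\vec d$ is a full tuple of semantic arguments for $\mathsf p$. Let $\mathcal I^v$ be the set of atoms with $v\in\mathcal I(\mathsf p)(\vec d)$. An interpretation is then the same thing as a pair $(\mathcal I^{\mathbf t},\mathcal I^{\mathbf f})$ of disjoint *upsets*, that is, sets of atoms closed under $\preceq$-increasing the arguments. CRS use the characteristic functions of $\mathcal I^{\mathbf t}$ and of the complement of $\mathcal I^{\mathbf f}$. In our notation their construction reads as follows.

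**Definition 2.** Start with $(T_0,F_0)=(\emptyset,\emptyset)$, take unions at limit ordinals, and let

- $T_{\alpha+1}$ be the least fixpoint of $X\mapsto\Psi(X,F_\alpha)^{\mathbf t}$ on the upsets disjoint from $F_\alpha$;
- $F_{\alpha+1}$ be the greatest fixpoint of $Y\mapsto\Psi(T_\alpha,Y)^{\mathbf f}$ on the upsets disjoint from $T_\alpha$.

By CRS (Theorem 1 and Appendix C), these maps are monotonic operators on the stated complete lattices, and the pairs form an increasing sequence of interpretations. Its eventual value is $\mathcal M_{\mathsf P}=(T,F)$. In particular, $\Psi(\mathcal M_{\mathsf P})=\mathcal M_{\mathsf P}$.

## 4 An Alternative View of the Well-Founded Model

The classical construction accepts a literal that follows from what is already known. It also declares a set of atoms false when this assumption falsifies all their bodies, that is, when the set is unfounded. Both steps make sense at higher types.

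**Definition 3.** By recursion on the ordinal $\alpha$, an interpretation $\mathcal I$ is *$\alpha$-founded* if, for each sign $v$ and each atom $a\in\mathcal I^v$, one of the following holds:

1. $a\in\Psi(\mathcal J)^v$ for some $\mathcal J$ that is $\beta$-founded with $\beta<\alpha$;
2. $v=\mathbf f$ and $a\in\Psi(\mathcal I)^{\mathbf f}$.

It is *founded* if it is $\alpha$-founded for some $\alpha$. The least such $\alpha$ is its *rank*.

The next proposition is proved in Appendix A.

**Proposition 1.** *For every program $\mathsf P$, the model $\mathcal M_{\mathsf P}$ is the $\preceq$-greatest founded interpretation.*

## 5 The Game Semantics for $\mathcal{HOL}$ Programs

We add two kinds of closed atomic expressions. A *parameter* is an element of some $D_\pi$, used as a name for itself. A *box* $\langle\mathsf E\rangle_m$ consists of a closed expression $\mathsf E$ of predicate type, which may itself contain parameters and boxes, and a *stamp* $m\in\mathbb N$. It has the type of $\mathsf E$.

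A *position* $(v,\mathsf E,\vec a)$ consists of a sign $v$, a closed expression $\mathsf E:\rho_1\to\dots\to\rho_r\to o$, and arguments $a_i:\rho_i$, each a ground term, a parameter or a box. It expresses Prover's claim that $\mathsf E\,\vec a$ has sign $v$. We write $\epsilon$ for the empty sequence.

**Definition 4.** A *play* starts at time $0$ from a position without boxes. If the position at time $n$ is $(v,\mathsf E,\vec a)$, the next step depends on the form of $\mathsf E$.

1. $\mathsf{true}$, $\mathsf{false}$ or an equation: the play ends. Prover wins if $v$ belongs to its value, and otherwise Refuter wins.
2. ${\sim}\mathsf E_1$: go to $(-v,\mathsf E_1,\epsilon)$.
3. $\mathsf E_1\vee\mathsf E_2$: go to $(v,\mathsf E_i,\vec a)$, where Prover chooses $i$ if $v=\mathbf t$ and Refuter chooses it if $v=\mathbf f$. For $\wedge$ the roles are exchanged.
4. $\exists_\rho\mathsf R\,\mathsf E_1$: go to $(v,\mathsf E_1[\mathsf R:=d],\epsilon)$, where $d\in D_\rho$ is chosen by the same player as for $\vee$.
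5. $\mathsf E_1\,\mathsf E_2$: go to $(v,\mathsf E_1,a\,\vec a)$, where $a=\mathsf E_2$ if $\mathsf E_2$ is a term and $a=\langle\mathsf E_2\rangle_n$ otherwise.
6. $\lambda\mathsf R.\mathsf E_1$: go to $(v,\mathsf E_1[\mathsf R:=a_1],a_2\cdots a_r)$.
7. A predicate constant $\mathsf p$: go to $(v,\mathsf B_{\mathsf p},\vec a)$. We say that $n$ is a *call* with sign $v$.
8. $\langle\mathsf E_1\rangle_m$: go to $(v,\mathsf E_1,\vec a)$.
9. A parameter $d$: Prover chooses $\vec e$ with $v\in d(\vec e)$, subject to $e_i=a_i$ whenever $\rho_i=\iota$. Refuter chooses $i$ with $\rho_i\neq\iota$, a tuple $\vec c$, and a sign $w\in e_i(\vec c)$. Go to $(w,a_i,\vec c)$. A player who cannot choose loses.

The *parent* $\mathrm{par}(n+1)$ is $m$ if rule 8 was applied at time $n$ to a box with stamp $m$. Otherwise it is $n$.

The parent function makes the times of a play into a tree with root $0$. Appendix B proves the following lemma.

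**Lemma 1.** *The tree of an infinite play has exactly one infinite branch, and this branch contains infinitely many calls. If the play has no parameters and its boxes have order at most $h$, then the branch is computable from the $h$-th Turing jump of the play, uniformly in the play.*

**Definition 5.** This branch is the *spine*. Prover wins an infinite play if the spine contains only finitely many calls with sign $\mathbf t$. Otherwise Refuter wins.

We can now state our main result, which is proved in Appendix C.

**Theorem 1.** *Let $\mathsf P$ be any $\mathcal{HOL}$ program and let $(v,\mathsf E,\vec d)$ be a position without boxes. If $v\in[\![\mathsf E]\!](\mathcal M_{\mathsf P})(\vec d)$, then Prover has a winning strategy from this position. Otherwise Refuter has one.*

Thus $\mathcal M_{\mathsf P}(\mathsf p)(\vec d)$ is true iff Prover wins from $(\mathbf t,\mathsf p,\vec d)$, false iff she wins from $(\mathbf f,\mathsf p,\vec d)$, and undefined iff Refuter wins from both. For an atom of a first-order program no boxes arise. The spine is then the whole play, and we recover the first-order rule of Section 2.

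## 6 The Expressive Power of the Well-Founded Model

All pointclasses in this paper are lightface. Given $W\subseteq\mathbb N\times\mathbb N^{\mathbb N}$ and $n\in\mathbb N$, let players I and II alternately choose numbers $x(0),x(1),\dots$, and let I win if $(n,x)\in W$. Write $\Game W$ for the set of $n$ for which I has a winning strategy, and $\Game\Gamma=\{\Game W\mid W\in\Gamma\}$. For instance, $\Game\Sigma^0_1=\Pi^1_1$ (Moschovakis 2009).

**Definition 6.** Let $\mathsf P$ contain the constant $0$ and the unary function symbol $s$. It *defines* $A\subseteq\mathbb N$ if $A=\{n\mid\mathcal M_{\mathsf P}(\mathsf p)(s^n0)=\mathit{true}\}$ for some predicate constant $\mathsf p:\iota\to o$.

If $\mathsf P$ has no predicate quantifiers, then plays from $(v,\mathsf p,s^n0)$ contain no parameters. Their positions are finite expressions and their rules are computable. The following results are proved in Appendix D.

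**Theorem 2.** *Let $k\geq1$. A set $A\subseteq\mathbb N$ is defined by a program of order at most $k$ without predicate quantifiers if and only if $A\in\Game\Sigma^0_{k+1}$.*

**Corollary 1.** *Among programs without predicate quantifiers, those of order at most $k+1$ define strictly more sets than those of order at most $k$, for every $k\geq1$. Moreover, some set defined at order $k$ lies outside $\Game\Sigma^0_k$.*

The proof of Theorem 2 shows that our winning condition is $\Sigma^0_{k+1}$ for these programs at order $k$. By the corollary, no $\Sigma^0_k$ condition could replace it, even in a different computable arena. At order one we get $\Game\Sigma^0_2$ rather than Schlipf's $\Game\Sigma^0_1$ because $\mathcal{HOL}$ bodies may nest negations and quantifiers.

## 7 Related and Future Work

Bogaerts et al. (2024) interpret predicates as three-valued relations over two-valued objects, and Pollaci et al. (2024) modify the approximating operator of CRS. These are different semantics, and our theorems concern the CRS model only. The logical characterization of Charalambidis et al. (2026) is for an equilibrium semantics. Proposition 1 adapts the well-founded inductions of Denecker and Vennekens (2007) to the domains of CRS.

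The closest relatives of our game come from higher-order fixpoint logic, which is two-valued and has explicit least and greatest fixpoints of monotonic operators. Bruse (2016) plays acceptance games on a Krivine machine, as we do. Deciding a play by a unique infinite chain of unfoldings is an idea used by Tsukada (2020) and Kori et al. (2021). Tsukada also shows that this logic over arithmetic goes beyond parity games, which anticipates, for that logic, the first step of our hierarchy. Rule 9 follows the model-checking games of Axelsson et al. (2007).

A difficulty specific to Theorem 1 is that CRS compute greatest fixpoints only among consistent interpretations. An atom can therefore fail to be false merely because it is true at some more informative argument, and this gives Refuter no move. We obtain his strategy in a four-valued model and transfer the result using two logical relations.

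Unique infinite branches as in Lemma 1 go back to Coquand's (1995) analysis of interaction sequences. The link between backtracking and limit computation is studied by Berardi et al. (2010). Our lower bound uses the erasing technique of Duparc (2001), which was applied to pushdown games by Cachat et al. (2002) and Serre (2006). The case $k=1$ of Theorem 2 is essentially the known description of $\Game\Sigma^0_2$ by nested fixpoints, due to Solovay; see Bradfield (2003). Welch (2026) relates $\Sigma^0_3$ games to higher-type recursion on infinite time Turing machines. We are not aware of an earlier exact correspondence between type order and the classes $\Game\Sigma^0_{k+1}$.

Two directions remain for further study. One is to find similar games for the semantics of Bogaerts et al., where application ranges over all two-valued completions of an argument. The other is to identify useful classes of programs whose spines are computable, since these might admit tabled proof procedures.

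## Appendix A: Proof of Proposition 1

**The model $\mathcal M_{\mathsf P}$ is founded.** If $\mathcal J$ is founded and $a\in\mathcal J^v$, then $a\in\Psi(\mathcal J')^v$ for some founded $\mathcal J'$. Such an atom therefore satisfies condition 1 of Definition 3 for all large enough ordinals. In particular, an interpretation that is a union of founded interpretations is founded.

We show by induction that each $(T_\alpha,F_\alpha)$ is founded. Only the successor case needs an argument. The set $T_{\alpha+1}$ is the eventual value of the stages
$$X_\xi=\bigcup_{\eta<\xi}\Psi(X_\eta,F_\alpha)^{\mathbf t}.$$
By induction on $\xi$, each $(X_\xi,F_\alpha)$ is founded, so $(T_{\alpha+1},F_\alpha)$ is founded. The pair $(T_\alpha,F_{\alpha+1})$ is also founded, since its false atoms satisfy condition 2. The union of these two pairs is $(T_{\alpha+1},F_{\alpha+1})$.

**Every founded $\mathcal I$ satisfies $\mathcal I\preceq\mathcal M_{\mathsf P}$.** We use induction on the rank. The induction hypothesis and $\Psi(\mathcal M_{\mathsf P})=\mathcal M_{\mathsf P}$ give
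$$\mathcal I^{\mathbf t}\subseteq T,\qquad \mathcal I^{\mathbf f}\subseteq F\cup\Psi(\mathcal I)^{\mathbf f}.$$
Put $G=F\cup\mathcal I^{\mathbf f}$, and now let $X_\xi=\bigcup_{\eta<\xi}\Psi(X_\eta,F)^{\mathbf t}$ be the stages of $T$.

Suppose that $X_\eta\cap G=\emptyset$. Then $\mathcal K=(X_\eta\cup\mathcal I^{\mathbf t},G)$ is an interpretation above both $(X_\eta,F)$ and $\mathcal I$. An atom of $\Psi(X_\eta,F)^{\mathbf t}$ lies in $T$ and in $\Psi(\mathcal K)^{\mathbf t}$. It therefore lies neither in $F$ nor in $\Psi(\mathcal I)^{\mathbf f}\subseteq\Psi(\mathcal K)^{\mathbf f}$, so it is not in $G$. By induction on the stages, $T\cap G=\emptyset$.

Hence $(T,G)$ is an interpretation above both $\mathcal M_{\mathsf P}$ and $\mathcal I$, and $G\subseteq\Psi(T,G)^{\mathbf f}$. Since $F$ is the greatest fixpoint of $\Psi(T,\cdot)^{\mathbf f}$, we obtain $G\subseteq F$. ∎

## Appendix B: The Spine of an Infinite Play

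We first isolate the structure of a play that matters for Lemma 1.

**Definition 7.** A *pointer sequence of depth $h$* consists of a set of positive integers called *jumps*, a parent $\mathrm{par}(n)<n$ for each $n\ge1$, and, for each $n\geq0$, a level $\ell(n)\in\{0,\dots,h\}$ and a set $V(n)\subseteq\{m<n\mid\ell(m)\ge1\}$. For $n\geq1$ we require:

- (S) If $n$ is not a jump, then $\mathrm{par}(n)=n-1$ and $V(n)\subseteq V(n-1)\cup\{n-1\}$.
- (J) If $n$ is a jump with parent $m$, then $m\in V(n-1)$ and $V(n)\subseteq V(m)\cup\{c\in V(n-1)\mid\ell(c)<\ell(m)\}$.

**Lemma 2.** *A pointer sequence of depth $h$ has exactly one infinite branch. This branch is uniformly computable from the $h$-th Turing jump of the sequence.*

*Proof.* We use induction on $h$. If $h=0$, all $V(n)$ are empty, there are no jumps, and the branch is $\mathbb N$.

Let $h>0$. Call a jump a *return* if its parent has level 1. For a return $n$ with parent $m$, we claim that
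$$V(x)\cap[m,n)=\emptyset\ \text{ for all }x\ge n,\qquad \mathrm{par}(x)\notin[m,n)\ \text{ for all }x>n.\tag{1}$$
By (J), $V(n)\subseteq V(m)\subseteq[0,m)$. Let $x>n$ and assume the claim below $x$. The parent of $x$ is $x-1$ or belongs to $V(x-1)$, so it is outside $[m,n)$. The set $V(\mathrm{par}(x))$ misses $[m,n)$, either because $\mathrm{par}(x)<m$ or by the induction hypothesis. Since $V(x)\subseteq V(x-1)\cup\{x-1\}\cup V(\mathrm{par}(x))$, the claim follows.

Call the open interval $(m,n)$ the *gap* of the return $n$. It contains $n-1$, because $m\in V(n-1)$. By (1), the children of a node in a gap lie in the same gap. So the set $X$ of nodes outside all gaps is closed under parents and contains every infinite branch. It also contains $0$. For $x\in X$ there are two cases.

- Suppose $x$ is not the parent of a return. Then $x+1\in X$, since a gap containing $x+1$ would contain $x$. Also $x+1$ is not a return, since its gap would contain $x$.
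- Suppose $x$ is the parent of a return $n$. If $n$ lay in a gap $(m',n')$, then (1) would give $m'<x$, putting $x$ in that gap. So $n$ is the next element of $X$.

Thus $X$ is infinite. Moreover, the predecessor in $X$ of a nonzero $n\in X$ is $\mathrm{par}(n)$ if $n$ is a return, and $n-1$ otherwise.

Restrict the tree to $X$ and cease to count returns as jumps. Put
$$\ell'(x)=\max\{\ell(x)-1,0\},\qquad V'(x)=\{c\in V(x)\cap X\mid\ell(c)\ge2\},$$
and renumber $X$ in increasing order. Former returns satisfy (S), because $V(n)\subseteq V(\mathrm{par}(n))$. Every other nonzero node keeps its predecessor and inherits (S) or (J). We obtain a pointer sequence of depth $h-1$ with the same infinite branches. The complement of $X$ is computably enumerable in the original sequence, so the new sequence and the renumbering are computable from its Turing jump. The induction hypothesis completes the proof. ∎

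**Proof of Lemma 1.** Given an infinite play, let the jumps be the times produced by rule 8. Let $\ell(m)$ be the order of the box created at time $m$, or $0$ if none is created. Let $V(n)$ consist of the stamps of those boxes of position $n$ that are not inside another box.

The levels are bounded, because every box has the type of an argument in the program or in the initial expression. Condition (S) follows by inspection of the rules. For (J), consider a step from $(v,\langle\mathsf E\rangle_m,\vec a)$ to $(v,\mathsf E,\vec a)$. The outermost boxes of $\mathsf E$ were outermost at time $m$, and each $a_i$ has smaller order than $\mathsf E$. So Lemma 2 applies.

It remains to show that the branch contains infinitely many calls. Define the size of a position as the number of connectives, quantifiers, abstractions and predicate applications outside boxes in its expression. If one of rules 2–6 applies at time $m$, then every child of $m$ has smaller size. This includes the children that enter a box stamped $m$. A position whose expression is a box has no children, so it is not on the branch. On the branch, rule 9 therefore leads from a parameter to a parameter of smaller order. Hence, except at calls, the pair consisting of size and order decreases lexicographically along the branch. ∎

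## Appendix C: Proof of Theorem 1

### C.1 A strategy for Prover

Suppose that $v\in[\![\mathsf E]\!](\mathcal M_{\mathsf P})(\vec d)$. Prover attaches a founded interpretation $\mathcal I_n$ to each time $n$. She begins with $\mathcal I_0=\mathcal M_{\mathsf P}$, which is founded by Proposition 1. Unless $n$ is a call, she puts $\mathcal I_{n+1}=\mathcal I_{\mathrm{par}(n+1)}$.

Terms and parameters denote themselves. A box $\langle\mathsf E'\rangle_m$ denotes $[\![\mathsf E']\!](\mathcal I_m)$, wherever it occurs. This is well defined by recursion on stamps. Write $|a|$ for the denotation of an argument. The *value* of the position $(v_n,\mathsf E_n,\vec a_n)$ at time $n$ is $[\![\mathsf E_n]\!](\mathcal I_n)(|\vec a_n|)$. Prover maintains the invariant that this value contains $v_n$.

Under rule 1 the invariant makes her the winner. Under rules 2–4 she has a move that preserves it when the choice is hers, and otherwise every move preserves it. Rules 5, 6 and 8 change neither the value nor the sign. Under rule 9 she chooses $\vec e=|\vec a_n|$, and any reply preserves the invariant.

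At a call of $\mathsf p$, the atom $(\mathsf p,|\vec a_n|)$ belongs to $\mathcal I_n^{v_n}$. By Definition 3 she can choose a founded $\mathcal I_{n+1}$ such that the atom belongs to $\Psi(\mathcal I_{n+1})^{v_n}$, where either the rank decreases, or $v_n=\mathbf f$ and $\mathcal I_{n+1}=\mathcal I_n$. This preserves the invariant.

The only child of a call $n$ is $n+1$. So ranks never increase along the spine, and they decrease after each of its calls with sign $\mathbf t$. There are only finitely many such calls, and Prover wins.

### C.2 A strategy for Refuter in a four-valued model

Let $Q_\iota=D_\iota$, let $Q_o$ consist of all four subsets of $\{\mathbf t,\mathbf f\}$, and let $Q_{\rho\to\pi}$ consist of the monotonic functions from $Q_\rho$ to $Q_\pi$. Define $d\mapsto d^\flat$ from $D_\rho$ to $Q_\rho$ as the identity at type $\iota$, and at predicate types by
$$d^\flat(\vec x)=\bigcup\{d(\vec e)\mid\vec e^{\,\flat}\preceq\vec x\}.$$
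Operations and relations on tuples are componentwise. At predicate types, the monotonicity of $b\in Q_\pi$ gives
$$d^\flat\preceq b\iff d(\vec c)\subseteq b(\vec c^{\,\flat})\text{ for all }\vec c.\tag{2}$$

A *four-valued interpretation* $\mathcal A$ assigns elements of the domains $Q_\pi$ to predicate constants. Equivalently, it is a pair of upsets of atoms over these domains, which need not be disjoint. Define $[\![\mathsf E]\!]^4(\mathcal A)$ by the sign rules of Section 3, with the following conventions: abstraction ranges over $Q_\rho$, a parameter $d$ denotes $d^\flat$, and $\exists_\rho$ ranges over $\{d^\flat\mid d\in D_\rho\}$. By structural induction, this value is well defined and monotonic in $\mathcal A$ and in the free variables. Put $\Phi(\mathcal A)(\mathsf p)=[\![\mathsf B_{\mathsf p}]\!]^4(\mathcal A)$.

Define $\mathcal A_\alpha=(S_\alpha,G_\alpha)$ by
$$S_\alpha=\bigcup_{\beta<\alpha}\Phi(\mathcal A_\beta)^{\mathbf t},\qquad G_\alpha=\text{the greatest fixpoint of }Y\mapsto\Phi(S_\alpha,Y)^{\mathbf f}.\tag{3}$$
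The sequence is increasing. Its eventual value $\mathcal A_\infty=(S,G)$ satisfies $\Phi(S,G)^{\mathbf t}\subseteq S$.

**Lemma 3.** *If $v\notin[\![\mathsf E]\!]^4(\mathcal A_\infty)(\vec d^{\,\flat})$, then Refuter has a winning strategy from $(v,\mathsf E,\vec d)$.*

*Proof.* Let $Y_\xi=\bigcap_{\eta<\xi}\Phi(S,Y_\eta)^{\mathbf f}$, where $Y_0$ is the set of all atoms. Fix $\delta$ with $Y_\delta=G$. Refuter attaches an ordinal $\xi_n$ to each time. He puts $\xi_0=\delta$, and $\xi_{n+1}=\xi_{\mathrm{par}(n+1)}$ unless $n$ is a call. He evaluates boxes and positions as in C.1, but in the four-valued model and with $(S,Y_{\xi_n})$ in place of $\mathcal I_n$. His invariant is that the value at time $n$ does not contain $v_n$.

Rules 1–6 and 8 are handled as in C.1, with the players exchanged. Under rule 9, suppose Prover chooses $\vec e$ with $v_n\in d(\vec e)$. Since $v_n\notin d^\flat(|\vec a_n|)$, there is an $i$ with $e_i^\flat\not\preceq|a_i|$, necessarily of predicate type. By (2), there are $\vec c$ and $w\in e_i(\vec c)$ with $w\notin|a_i|(\vec c^{\,\flat})$. Refuter chooses these.

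At a call with sign $\mathbf t$, the current atom is not in $S$, hence not in $\Phi(S,G)^{\mathbf t}$. He sets $\xi_{n+1}=\delta$. At a call with sign $\mathbf f$, the atom is not in $Y_{\xi_n}$, hence not in $\Phi(S,Y_\eta)^{\mathbf f}$ for some $\eta<\xi_n$. He sets $\xi_{n+1}=\eta$. Both choices preserve the invariant.

Refuter thus wins all finite plays. In an infinite play the spine contains infinitely many calls. If almost all had sign $\mathbf f$, we would obtain an infinite descending sequence of ordinals. So he wins these plays too. ∎

### C.3 From four values to three

Arbitrary four-valued functions have no three-valued counterparts, so we restrict attention to definable ones. A *mixed expression* is an expression, possibly with parameters but without boxes, in which each occurrence of a predicate constant carries an ordinal. It is evaluated in the four-valued model, with $\mathsf p^\alpha$ denoting $\mathcal A_\alpha(\mathsf p)$.

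Let $L_\rho\subseteq Q_\rho$ be the set of values of closed mixed expressions of type $\rho$. The family $L$ contains all $d^\flat$ and is closed under application. By substitution, a mixed expression whose free variables take values in $L$ has its value in $L$.

We define a symmetric relation $\frown$ on $L_\rho$ and a relation $\lhd$ between $L_\rho$ and $D_\rho$. Both are equality at type $\iota$. At predicate types, with $\vec x$ and $\vec y$ ranging over $L$:

- $b\frown b'$ iff there are no $\vec x\frown\vec y$ and sign $v$ with $v\in b(\vec x)$ and $-v\in b'(\vec y)$;
- $b\lhd d$ iff $b(\vec x)\subseteq d(\vec e)$ whenever $\vec x\lhd\vec e$.

Note that $b\lhd d\preceq d'$ implies $b\lhd d'$.

**Lemma 4.** *For $d,e,e'\in D_\rho$ and $b,b'\in L_\rho$:*

1. *$d^\flat\lhd d$.*
2. *If $e^\flat\preceq b\lhd d$, then $e\preceq d$.*
3. *$d^\flat\frown d^\flat$.*
4. *If $e^\flat\preceq b$, $(e')^\flat\preceq b'$ and $b\frown b'$, then $e$ and $e'$ have an upper bound in $D_\rho$.*

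*Proof.* We use simultaneous induction on $\rho$. The case $\iota$ is immediate, so let $\rho$ be a predicate type.

For statement 1, if $\vec e^{\,\flat}\preceq\vec x\lhd\vec c$, then $\vec e\preceq\vec c$ by statement 2. Hence $d^\flat(\vec x)\subseteq d(\vec c)$.

For statement 2, we have $\vec c^{\,\flat}\lhd\vec c$ by statement 1. So (2) gives $e(\vec c)\subseteq b(\vec c^{\,\flat})\subseteq d(\vec c)$.

For statement 3, let $\vec x\frown\vec y$. Signs in $d^\flat(\vec x)$ and $d^\flat(\vec y)$ come from $d(\vec e_1)$ and $d(\vec e_2)$ with $\vec e_1^{\,\flat}\preceq\vec x$ and $\vec e_2^{\,\flat}\preceq\vec y$. By statement 4, these two tuples have an upper bound $\vec c$. Both signs belong to $d(\vec c)$, so they are not opposite.

For statement 4, we have $\vec c^{\,\flat}\frown\vec c^{\,\flat}$ by statement 3. By (2), the values $e(\vec c)$ and $e'(\vec c)$ do not contain opposite signs. So the pointwise union of $e$ and $e'$ belongs to $D_\rho$. ∎

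**Lemma 5.**

1. *Suppose two closed mixed expressions differ only in their ordinals, and corresponding occurrences of predicate constants have $\frown$-related values. Then the two expressions have $\frown$-related values.*
2. *If $\mathcal A_\alpha(\mathsf p)\lhd\mathcal I(\mathsf p)$ for all $\mathsf p$, then $[\![\mathsf E]\!]^4(\mathcal A_\alpha)\lhd[\![\mathsf E]\!](\mathcal I)$ for every closed $\mathsf E$ without boxes.*

*Proof.* We use structural induction, allowing free variables that take related values. Parameters are covered by Lemma 4. Terms, equations and truth constants have equal values on both sides, and the latter two are two-valued. Application and abstraction follow from the definitions of the relations and the closure properties of $L$.

The connectives preserve $\lhd$ because they are monotonic under inclusion. Negation clearly preserves $\frown$. If one disjunction contains $\mathbf t$ and the other contains $\mathbf f$, then some pair of corresponding disjuncts contains opposite signs. So disjunction preserves $\frown$, and conjunction is dual. Finally, $\exists_\rho$ is on both sides a disjunction indexed by $d\in D_\rho$. Corresponding disjuncts are related because $d^\flat\frown d^\flat$ and $d^\flat\lhd d$. ∎

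**Lemma 6.** *Every $b\in L_\rho$ satisfies $b\frown b$.*

*Proof.* By Lemma 5 it suffices to prove $\mathcal A_\alpha(\mathsf p)\frown\mathcal A_\beta(\mathsf p)$ for all $\alpha,\beta,\mathsf p$. We use induction on the natural (Hessenberg) sum of $\alpha$ and $\beta$. By symmetry, we may suppose that a failure has the form
$$\vec x\frown\vec y,\qquad\mathbf t\in\mathcal A_\alpha(\mathsf p)(\vec x),\qquad\mathbf f\in\mathcal A_\beta(\mathsf p)(\vec y).$$
By (3), $\mathbf t\in[\![\mathsf B_{\mathsf p}]\!]^4(\mathcal A_\gamma)(\vec x)$ for some $\gamma<\alpha$, and $\mathbf f\in[\![\mathsf B_{\mathsf p}]\!]^4(\mathcal A_\beta)(\vec y)$. This contradicts Lemma 5 and the induction hypothesis for $\gamma,\beta$. ∎

For $b\in L_\pi$, put $b^*(\vec e)=\bigcup\{b(\vec x)\mid\vec x\lhd\vec e\}$. This function is monotonic in $\vec e$.

**Lemma 7.** *Two elements $b,b'\in L_\rho$ satisfy $b\frown b'$ iff there is a $d\in D_\rho$ with $b\lhd d$ and $b'\lhd d$. At predicate types, $b^*\in D_\rho$ and $b\lhd b^*$.*

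*Proof.* We use induction on $\rho$, the case $\iota$ being immediate. Suppose $b\lhd d$ and $b'\lhd d$, and let $\vec x\frown\vec y$. By the induction hypothesis, some $\vec e$ satisfies $\vec x\lhd\vec e$ and $\vec y\lhd\vec e$. Then $b(\vec x)\cup b'(\vec y)\subseteq d(\vec e)$, so $b\frown b'$.

Conversely, suppose $b\frown b'$, and let $d$ be the pointwise union of $b^*$ and $(b')^*$. By the induction hypothesis, any two tuples that are $\lhd$-related to the same $\vec e$ are $\frown$-related. We also have $b\frown b$ and $b'\frown b'$ by Lemma 6. Hence $d(\vec e)$ never contains both signs, and $d\in D_\rho$. By construction $b\lhd d$ and $b'\lhd d$. Taking $b'=b$ gives the last assertion. ∎

**Proof of Theorem 1.** The first assertion was proved in C.1. For the second, define $\mathcal N_\alpha(\mathsf p)=\mathcal A_\alpha(\mathsf p)^*$. By Lemma 7, $\mathcal N_\alpha$ is a three-valued interpretation and $\mathcal A_\alpha(\mathsf p)\lhd\mathcal N_\alpha(\mathsf p)$.

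We show by induction that $\mathcal N_\alpha$ is $\alpha$-founded. Let $w\in\mathcal N_\alpha(\mathsf p)(\vec e)$, and choose $\vec x\lhd\vec e$ with $w\in\mathcal A_\alpha(\mathsf p)(\vec x)$. By (3) and Lemma 5,
$$w\in[\![\mathsf B_{\mathsf p}]\!]^4(\mathcal A_\gamma)(\vec x)\subseteq\Psi(\mathcal N_\gamma)(\mathsf p)(\vec e),$$
for some $\gamma<\alpha$ if $w=\mathbf t$, and for $\gamma=\alpha$ if $w=\mathbf f$. These are the two conditions of Definition 3.

Proposition 1 now gives $\mathcal N_\alpha\preceq\mathcal M_{\mathsf P}$ for all $\alpha$, so $\mathcal A_\infty(\mathsf p)\lhd\mathcal M_{\mathsf P}(\mathsf p)$. By Lemmas 4 and 5,
$$[\![\mathsf E]\!]^4(\mathcal A_\infty)(\vec d^{\,\flat})\subseteq[\![\mathsf E]\!](\mathcal M_{\mathsf P})(\vec d).$$
If $v$ is absent from the right-hand side, it is absent from the left, and Refuter wins by Lemma 3. ∎

## Appendix D: Proofs of Section 6

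### D.1 The upper bound

Let $\mathsf P$ have order at most $k$ and no predicate quantifiers. Plays from $(\mathbf t,\mathsf p,s^n0)$ have no parameters, and their boxes have order at most $k-1$.

Let I act as Prover and II as Refuter. At each step both name a number. If the rule requires a choice, the number named by the relevant player determines it, through a fixed computable surjection onto $\{1,2\}$ or onto the Herbrand universe. Each pair $(n,x)$ then computably determines a play.

The statement that Prover wins after finitely many steps is $\Sigma^0_1$, and the statement that the play is infinite is $\Pi^0_1$. By Lemma 1 and Post's theorem, there is a $\Sigma^0_k$ formula $\varphi(n,x,m)$ which, for infinite plays, says that $m$ is a call with sign $\mathbf t$ on the spine. Prover wins an infinite play iff
$$\exists m_0\,\forall m>m_0\ \neg\varphi(n,x,m).$$
So her winning set is $\Sigma^0_{k+1}$. By Theorem 1, the set defined by $\mathsf p$ is in $\Game\Sigma^0_{k+1}$.

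### D.2 Backtracking machines

The *machine of depth $h$* has registers $R_1,\dots,R_h$, initially $\mathit{nil}$, and a register $R_{h+1}$, called the *log*, which initially holds the empty list. It executes an infinite word of instructions, numbered $0,1,\dots$. Instruction number $u$ is one of the following:

- $\mathrm{skip}$ or $\mathrm{tick}$: append $u$ to the log;
- $\mathrm{push}_j$, for $1\le j\le h$: set $R_j:=(R_j,\dots,R_{h+1})$;
- $\mathrm{pop}_j$, for $1\le j\le h$: fail if $R_j=\mathit{nil}$, and otherwise set $(R_j,\dots,R_{h+1}):=R_j$.

A *trace* of a run is an infinite sequence $u_0<u_1<\cdots$ such that, for every $i$, the log just after instruction $u_i$ is $(u_0,\dots,u_i)$. We write $x|i$ for the prefix of $x$ of length $i$, and $\sigma^-$ for $\sigma$ without its last entry.

**Lemma 8.** *Let $W\subseteq\mathbb N^{\mathbb N}$ be $\Sigma^0_{h+2}$. There is a computable map $g$ from nonempty finite sequences to nonempty instruction words with the following property. For every $x$, the machine of depth $h$ runs without failure on $g(x|1)\,g(x|2)\cdots$, and the run has a trace that contains finitely many ticks iff $x\in W$.*

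*Proof.* We use induction on $h$. For $h=0$, write $x\in W$ as $\exists m\,\forall i\ C(m,x|i)$ with $C$ computable. Let $c(\sigma)$ be the least $m<|\sigma|$ such that $C(m,\sigma|i)$ holds for all $i\le|\sigma|$, or $|\sigma|$ if there is none. The sequence $c(x|i)$ is nondecreasing, and it is bounded iff $x\in W$. Let $g(\sigma)$ be $\mathrm{tick}$ if $c(\sigma)\ne c(\sigma^-)$, and $\mathrm{skip}$ otherwise. The sequence of all instruction numbers is the required trace.

Now let $W$ be $\Sigma^0_{h+3}$. Let $x^+(i)$ code the pair consisting of $x(i)$ and the $i$-th bit of the Turing jump of $x$. Replacing the innermost quantifier by a query to the jump gives a $\Sigma^0_{h+2}$ set $W'$ with $x\in W\iff x^+\in W'$.

For finite $\sigma$, define a sequence $\sigma^+$ of length $|\sigma|$ in the same way, counting only computations that halt within $|\sigma|$ steps and query only entries of $\sigma$. For each $i$, the entry $(x|l)^+(i)$ equals $x^+(i)$ for all large $l$.

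Take $g'$ for $W'$ from the induction hypothesis, and increase all its register indices by one. Call $\beta(\nu)=\mathrm{push}_1\,g'(\nu)$ a *block*. Given $\sigma$ of length $l\geq1$, let $r<l$ be the length of the longest common prefix of $(\sigma^-)^+$ and $\sigma^+$, and put
$$g(\sigma)=\mathrm{pop}_1^{\,l-1-r}\ \beta(\sigma^+|(r+1))\cdots\beta(\sigma^+|l).$$

Say that each $\mathrm{pop}_1$ cancels the latest block not yet cancelled. After $g(x|1)\cdots g(x|l)$, the uncancelled blocks are $\beta(\nu|1),\dots,\beta(\nu|l)$, where $\nu=(x|l)^+$. The instructions of $g'$ neither read nor write $R_1$. So each $\mathrm{pop}_1$ restores the entire state that preceded the block it cancels.

At every moment, therefore, the state is the one produced by the uncancelled blocks alone, with their original instruction numbers. On $R_2,\dots,R_{h+2}$, these blocks act as an initial part of a run given by $g'$. Hence no instruction fails.

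By pointwise convergence, the $i$-th uncancelled block is eventually permanent and equals $\beta(x^+|i)$. When a permanent block is executed, the earlier uncancelled blocks are exactly the earlier permanent ones. So the logs during permanent blocks are those of the run on $g'(x^+|1)\,g'(x^+|2)\cdots$, up to an increasing renumbering. The trace of that run yields a trace of ours, with finitely many ticks iff $x^+\in W'$. ∎

### D.3 The lower bound

Let $W\subseteq\mathbb N\times\mathbb N^{\mathbb N}$ be $\Sigma^0_{k+1}$ and put $h=k-1$. Identify $(n,x)$ with the sequence $n\,x(0)\,x(1)\cdots$, and take $g$ for $W$ from Lemma 8.

**The program.** A *control state* is a numeral coding a pair $(\sigma,z)$, where $\sigma$ is the sequence played so far and $z$ is a word of instructions still to be executed. We use the following computable relations, called *guards*:

- $\mathtt{init}$ relates $n$ to $(\sigma,g(\sigma))$, where $\sigma$ has the single entry $n$.
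- For each instruction $a$, $\mathtt{do}_a$ relates $(\sigma,a\,z)$ to $(\sigma,z)$.
- $\mathtt{one}$ relates $(\sigma,\epsilon)$ to each $(\sigma i,g(\sigma i))$, $i\in\mathbb N$, when $|\sigma|$ is odd. The guard $\mathtt{two}$ does the same when $|\sigma|$ is even.
- $\mathtt{turn}$ holds of $(\sigma,\epsilon)$ when $|\sigma|$ is odd.

Every computable relation is definable in the least Herbrand model of a definite program over $0$ and $s$ (Lloyd 1987). Such programs can be written in first-order $\mathcal{HOL}$ using $\vee$, $\wedge$, $\exists_\iota$ and $\approx$. Their atoms receive their classical two-valued meanings already at stage 1 of Definition 2. We include such clauses for the guards.

Let $\tau_1=\iota\to o$ and $\tau_{j+1}=\tau_j\to\tau_j$, so that $\tau_j$ has order $j$. Take variables $K_j:\tau_j$, write $\vec K=K_h\cdots K_1$, and let $Z_j$ be the constantly false $\lambda$-expression of type $\tau_j$. Add the following clauses, where $\mathtt r,\mathtt b:\tau_{h+1}$:

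$$\begin{aligned}
\mathtt{win}&\leftarrow\lambda N.\ \exists Y\,(\mathtt{init}\,N\,Y\wedge{\sim}(\mathtt r\,Z_h\cdots Z_1\,Y))\\
\mathtt b&\leftarrow\lambda\vec K.\lambda X.\ {\sim}(\mathtt r\,\vec K\,X)\\
\mathtt r&\leftarrow\lambda\vec K.\lambda X.\ \bigvee_a\exists Y\,(\mathtt{do}_a\,X\,Y\wedge C_a)\ \vee\ \exists Y\,(\mathtt{two}\,X\,Y\wedge\mathtt r\,\vec K\,Y)\\
&\qquad\qquad\qquad\vee\ \big(\mathtt{turn}\,X\wedge{\sim}\exists Y\,(\mathtt{one}\,X\,Y\wedge{\sim}(\mathtt r\,\vec K\,Y))\big).
\end{aligned}$$

Here $a$ ranges over the $2h+2$ instructions, and

$$\begin{aligned}
C_{\mathrm{skip}}&=\mathtt r\,\vec K\,Y,\\
C_{\mathrm{tick}}&={\sim}(\mathtt b\,\vec K\,Y),\\
C_{\mathrm{push}_j}&=\mathtt r\,K_h\cdots K_{j+1}\,(\mathtt r\,K_h\cdots K_j)\,K_{j-1}\cdots K_1\,Y,\\
C_{\mathrm{pop}_j}&=K_j\,K_{j-1}\cdots K_1\,Y.
\end{aligned}$$

Since $\mathtt r\,K_h\cdots K_j$ has type $\tau_j$, the program is well typed. It has order at most $k$ and no predicate quantifiers.

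**Faithful plays.** Consider the game from $(\mathbf t,\mathtt{win},s^n0)$. Once a guard is selected, no box occurs again. The remainder of the play is then finite or a tail of the spine, so its winner does not depend on the past. By Theorem 1, Prover can win from a guard if her claim about it is correct, and otherwise Refuter can.

Call a player *faithful* if that player chooses only disjuncts and witnesses whose guards are true, and never selects a true guard at a conjunction. Faithful choices are always available. The first player to be unfaithful can be beaten: the opponent either selects the false guard or wins at the selected true one.

When both players are faithful, all calls of $\mathtt r$ have sign $\mathbf f$ and all calls of $\mathtt b$ have sign $\mathbf t$. The only free choices are the entries of $x$. Prover makes those of player I, and Refuter those of player II.

**The simulation.** We show that a faithful play simulates the run of Lemma 8 on $(n,x)$. The *mark* of a skip is the call of $\mathtt r$ that executes it, and the *mark* of a tick is the resulting call of $\mathtt b$. For a time $m$, let $\log(m)$ be the increasing list of the numbers of those instructions whose marks are proper ancestors of $m$.

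Passing an argument on wraps it in another box. The *core* of an argument is the box reached by removing these wrappers, namely the first box whose content is not itself a box. An argument of type $\tau_j$ *represents* $\mathit{nil}$ if the content of its core is $Z_j$. It represents a tuple $(R'_j,\dots,R'_{h+1})$ if its core is $\langle\mathtt r\,a_h\cdots a_j\rangle_m$, each $a_i$ represents $R'_i$, and $\log(m)=R'_{h+1}$.

We claim that at every call $m$ of $\mathtt r$, the predicate arguments represent the current $R_h,\dots,R_1$, and $\log(m)$ is the current log. This holds at the first call, and each step preserves it:

- A move of I or II changes neither the cores nor the marks among the ancestors.
- A skip or tick keeps the cores and adds its own mark to the ancestors.
- A $\mathrm{push}_j$ adds no mark. It replaces the argument of type $\tau_j$ by a new box that represents the current $(R_j,\dots,R_{h+1})$.
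- At a $\mathrm{pop}_j$ we have $R_j\ne\mathit{nil}$, since the machine does not fail. The play enters the core $\langle\mathtt r\,a_h\cdots a_j\rangle_{m'}$ and calls $\mathtt r$ with $a_h,\dots,a_j$ and the current lower arguments. This call descends from $m'$ with no mark in between, so its log is $\log(m')$, as required.

Thus the play is infinite. Let $u_0<u_1<\cdots$ be the trace from Lemma 8. By the claim, the marks that are proper ancestors of the mark of $u_i$ are exactly those of $u_0,\dots,u_{i-1}$. So the marks of the trace lie on an infinite branch, which is the spine, and the spine contains no other marks.

Apart from the initial call, the calls with sign $\mathbf t$ are exactly the marks of ticks. Hence Prover wins the faithful play iff $(n,x)\in W$.

A winning strategy for I therefore gives one for Prover: she follows it faithfully and punishes any unfaithful move. Conversely, a winning strategy for Prover must stay faithful against a faithful opponent, so it gives one for I. By Theorem 1, $\mathtt{win}$ defines $\Game W$. Together with D.1, this proves Theorem 2. ∎

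### D.4 Proof of Corollary 1

By Theorem 2, it suffices to show that $\Game\Sigma^0_j\subsetneq\Game\Sigma^0_{j+1}$ for all $j\ge1$. Let $(W_e)_{e\in\mathbb N}$ be a uniformly $\Sigma^0_j$ enumeration of the $\Sigma^0_j$ subsets of $\mathbb N\times\mathbb N^{\mathbb N}$, and put $A=\{e\mid e\notin\Game W_e\}$. By diagonalization, $A\notin\Game\Sigma^0_j$.

Borel games are determined (Martin 1975), so $e\in A$ iff II has a winning strategy in the game given by $W_e$ and $e$. Adding a dummy first move exchanges the players. Hence $A\in\Game\Pi^0_j\subseteq\Game\Sigma^0_{j+1}$. ∎
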